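# Metric Facility Location Games with Fixed Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Customers who share a facility often have to form an admissible group: there may be capacities, minimum sizes, quotas, or kinds of customers that cannot be served together. Goemans and Skutella showed that, whatever the constraints, the largest amount that can be charged without giving some coalition a reason to leave is the value of a linear program. This leaves open whether that amount is a substantial part of the cost, and whether a cheap solution can be found.

We study both questions for metric connection costs, a fixed number of customer types, and a fixed rule on how many customers of each type a facility may serve. For a finitely generated rule common to all facilities we prove a dichotomy. Either a constant fraction of the cost can be recovered in every instance, or nothing can be recovered in some instance with two locations. The first case occurs exactly when every coalition with a balanced collection of admissible subcoalitions is admissible, and it includes all systems of rational quotas. Approximability does not depend on this condition. Every fixed system of rational linear inequalities and congruences, imposed on all open facilities, admits a randomized constant-factor approximation algorithm that violates no constraint. Arbitrary facility-dependent rules of bounded capacity admit a deterministic one. The constants depend on the rule, and we show that they must (for algorithms, under standard complexity assumptions).

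Keywords: facility location, cooperative games, approximate core, side constraints, integrality gap, approximation algorithms.

## 1 Introduction

A facility location instance consists of a set $N$ of customers, a set $F$ of facilities with opening costs $f_i\ge 0$, and connection costs $c_{ij}$. In this paper $c$ is always a metric on $N\cup F$. A solution opens some facilities, each at most once, and connects every customer to one of them. Its cost is the sum of its opening and connection costs.

Side constraints usually concern the composition of the group served by a facility. Let each customer have one of $d$ *types*, and let the *profile* $x(S)\in\mathbb N^d$ of a set $S$ count its members of each type. A *rule* is a set $M\subseteq\mathbb N^d$ containing $0$, and $S$ is *admissible* for a facility with this rule if $x(S)\in M$. Capacities, quotas and incompatibilities, the three constraints considered by Goemans and Skutella [10], are rules. So are lower bounds and parity conditions. Overlapping attributes such as language and gender are handled by taking one type for each combination.

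The customers must also agree on who pays. Let $\mathrm{OPT}(S)$ be the least cost of serving the coalition $S$ alone, which is infinite if this cannot be done. An allocation $v\in\mathbb R^N$ is *fair* if no coalition pays more than that. The amount that can be recovered is

$$\mathrm{CAP}\;=\;\max\Big\{\sum_{j\in N}v_j\;:\;\sum_{j\in S}v_j\le \mathrm{OPT}(S)\ \text{ for all }S\subseteq N\Big\}. \tag{1}$$

By [10, Theorem 2.1], $\mathrm{CAP}$ is the value of the LP relaxation in which the feasible assignments to each facility are replaced by their conic hull. Thus $\mathrm{OPT}(N)/\mathrm{CAP}$ is an integrality gap. Without side constraints it is bounded by a constant, and its worst case was recently settled by Hajiaghayi, Mahdian and Mirrokni [12]. It is shown in [10] that capacities can make the gap infinite and that quotas can make the core empty. No upper bound on the gap under quotas is given there.

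A small example shows what can go wrong. Two towns at distance 1 have three customers and one free facility each, and a facility must serve an even number of customers. Somebody has to travel, so $\mathrm{OPT}(N)=1$. But any two neighbors can be served for free. Adding their constraints in (1) with weight $1/2$ gives $\mathrm{CAP}=0$.

In Section 4 we show that this is the only kind of obstruction. Call a rule *closed* if every coalition that can be fractionally partitioned into admissible subcoalitions is admissible. Suppose all facilities have the same rule. If it is not closed, then $\mathrm{CAP}=0<\mathrm{OPT}(N)$ in some instance with two locations. If it is closed and finitely generated, then a constant fraction of the cost can be recovered in every metric space. Here *finitely generated* means that admissible sets split into admissible sets of bounded size. Every combination of capacities, rational quotas and incompatibilities has this property. In particular, every fixed system of rational quotas has a bounded integrality gap.

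An infinite gap does not make the problem hard to approximate. In Section 5 we give a randomized constant-factor approximation algorithm for every fixed common rule described by rational linear inequalities and congruences. We also give a deterministic one for arbitrary facility-dependent rules, when the capacities and the number of types are bounded. Neither algorithm violates any constraint. These results and the dichotomy rest on one theorem about partitioning a metric space into small teams, which is stated in Section 2 and proved in Section 3.

Constant-factor algorithms were known for several constraints taken one at a time, including capacities [17], lower bounds [21] and parity [14]. See [1, 9] for recent work on pairings and incompatibilities. The algorithm of [8] for lower and upper bounds together violates the bounds. Quotas have been studied under the name of fair clustering. Chierichetti et al. [5] introduced the idea, which we use, of first forming small admissible teams and then clustering them. They treat two types whose numbers may differ by a given integer factor. For general quotas, Bercea et al. [4] and Bera et al. [3] obtain constant factors with an additive violation. For general sets of admissible profiles, the best guarantee without violation that we know of is logarithmic: Dai, Makarychev and Vakilian [6] obtain $O(\log k)$ for the $k$-median objective and a fixed number of types, using tree embeddings [7].

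Unlike the constants in [14, 17, 21], ours depend on the rule, and they are very large. Some dependence is necessary, as we show for cost recovery in Section 4 and for approximation in Section 6. Two cases remain open. We have no criterion for cost recovery under closed rules that are not finitely generated, such as a lower bound on just one of several types. Our algorithms also do not cover arbitrary disjunctions of linear systems when capacities are unbounded.

## 2 Rules and teams

We write $|x|$ for the $\ell_1$-norm and $\mathbb NH$ for the set of finite sums of vectors from $H$, including $0$. All costs are rational, and distinct points may be at distance zero. We consider only instances with $N\neq\emptyset$ and $\mathrm{OPT}:=\mathrm{OPT}(N)<\infty$. The notation $O(\cdot)$ hides factors that depend only on the fixed rule, or on the fixed set $H$ below.

A rule $M$ is *finitely generated* if $M\subseteq\mathbb NH$ for a finite set $H\subseteq M\setminus\{0\}$. It is *closed* if, for all $x\in\mathbb N^d$,

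$$x\in\operatorname{cone}\{h\in M: h\le x\}\quad\Longrightarrow\quad x\in M. \tag{2}$$

A closed rule is closed under addition. Hence a closed and finitely generated rule equals $\mathbb NH$.

Condition (2) agrees with the description in the introduction. Suppose $x(S)=\sum_h\alpha_hh$ with $\alpha_h\ge0$ and $h\le x(S)$. Spread the weight $\alpha_h$ evenly over the subsets of $S$ with profile $h$. Every member of $S$ is then covered with total weight 1, so these subsets form a balanced collection in the sense of Shapley [20]. Conversely, summing the profiles in a balanced collection gives such a representation of $x(S)$.

Now fix a finite set $H\subseteq\mathbb N^d\setminus\{0\}$, and let $V$ be a set of typed points in a metric space with $x(V)\in\mathbb NH$. A *team* is a subset of $V$ whose profile lies in $H$. The *team problem* asks for a partition of $V$ into teams of least total diameter. We denote its optimum by $\mathrm{TEAM}$, and the value of the following relaxation by $\mathrm{TEAM}^*$:

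$$\text{(TP)}\qquad\begin{array}{lll}\text{minimize}&\displaystyle\sum_{S}\operatorname{diam}(S)\,z_S&\\[2mm] \text{subject to}&\displaystyle\sum_{S\ni j}z_S=1&\text{for all }j\in V,\\ &z_S\ge0&\text{for all teams }S.\end{array}$$

**Theorem 2.1.** *For every fixed $H$ there is a polynomial-time algorithm that partitions $V$ into teams of total diameter $O(\mathrm{TEAM})$. If $\mathbb NH$ is closed, the total diameter is $O(\mathrm{TEAM}^*)$.*

We will often use the following consequence of the triangle inequality. For any set $S$ and any point $i$,

$$\operatorname{diam}(S)\le\sum_{j\in S}c_{ij}. \tag{3}$$

## 3 Partitioning into teams

A profile can fail to lie in $\mathbb NH$ for two reasons. It may lie outside the cone $K=\operatorname{cone}(H)$, or it may lie in $K$ and have no integral representation. We remove the first defect with flows and the second with a forest. Put

$$\sigma=\sum_{h\in H}|h|,\qquad R=\{\rho\in K\cap\mathbb N^d:\ 0<|\rho|\le\sigma\}.$$

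### 3.1 Moving into the cone

**Lemma 3.1.** *One can partition $V$ in polynomial time into groups with profiles in $R$ and total diameter $O(\mathrm{TEAM}^*)$.*

*Proof.* Write $K=\{x: a_r\cdot x\ge0,\ r=1,\dots,m\}$ with integral vectors $a_r$, and let $\mu(v)=x(\{v\})$. Orient the edges of the complete graph on $V$ arbitrarily. A *flow* $g$ assigns a number or a vector, of any sign, to each edge. Its cost is $\sum_ec_e|g(e)|$, and $\partial g(v)$ denotes inflow minus outflow at $v$.

We first treat each inequality separately. Let $g_r$ be a cheapest scalar flow with

$$a_r\cdot\mu(v)+\partial g_r(v)\ge0\qquad\text{for all }v\in V. \tag{4}$$

Such a flow can be obtained from an optimal solution $z$ of (TP). In each team $S$, choose one member and let every $j\in S$ send it the amount $z_S\,a_r\cdot\mu(j)$. The chosen member collects $z_S\,a_r\cdot x(S)\ge0$, so (4) holds. Thus $g_r$ costs $O(\mathrm{TEAM}^*)$. Since (4) is a minimum cost flow problem with integral data, we may take $g_r$ integral.

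Let $u_e=\sum_r|g_r(e)|$, and let $G$ be the graph of edges with $u_e>0$. Then $u_e\ge1$ on $G$, and $\sum_eu_ec_e=O(\mathrm{TEAM}^*)$. The main point is that all inequalities can now be satisfied at once without leaving $G$.

**Claim 1.** *There is a constant $L$, depending only on $a_1,\dots,a_m$, and a flow $g$ with values in $\mathbb R^d$ such that $|g(e)|\le Lu_e$ for all $e$ and $\nu(v):=\mu(v)+\partial g(v)\in K$ for all $v$.*

We prove the claim after the lemma. By linear programming we find $g$ together with representations $\nu(v)=\sum_{h\in H}\alpha_h(v)h$, where $\alpha_h(v)\ge0$.

Take a rooted spanning tree $T$ of a component of $G$, and let $T_v$ be the subtree rooted at $v$. Define

$$n_h(v)=\lfloor\alpha_h(T_v)\rfloor-\sum_{w\text{ child of }v}\lfloor\alpha_h(T_w)\rfloor\ \in\mathbb N .$$

Let $\nu'(v)=\sum_hn_h(v)h$, except that the root receives in addition

$$\rho=\sum_h\big(\alpha_h(T)-\lfloor\alpha_h(T)\rfloor\big)h .$$

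No flow leaves the component, so $\nu'(T)=\nu(T)=\mu(T)$. Hence $\rho$ is integral, and therefore $\rho\in R\cup\{0\}$.

For every non-root $v$ we have $|\nu(T_v)-\nu'(T_v)|\le\sigma$. Sending this difference from $v$ to its parent turns $\nu$ into $\nu'$. Doing so in every component, we obtain a flow from $\mu$ to $\nu'$ of cost at most $(L+\sigma)\sum_eu_ec_e$.

Both $\mu$ and $\nu'$ are nonnegative and integral. One integral minimum cost flow for each type therefore gives a map $\pi:V\to V$ with $x(\pi^{-1}(v))=\nu'(v)$ and $\sum_jc_{j\pi(j)}=O(\mathrm{TEAM}^*)$. Split each set $\pi^{-1}(v)$ according to the summands of $\nu'(v)$ and apply (3). □

*Proof of Claim 1.* By Farkas' lemma, the dual cone of $K$ is $K^*=\operatorname{cone}\{a_1,\dots,a_m\}$. For $p\in K^*$, let $\lambda(p)$ be the vector of least Euclidean norm with $\lambda\ge0$ and $\sum_r\lambda_ra_r=p$.

The map $\lambda$ is Lipschitz. This is a standard fact about polyhedral maps (cf. [19]), and we include the argument. A feasible $\lambda$ is optimal exactly when $\lambda_r=\max\{0,a_r\cdot\eta\}$ for some vector $\eta$ and all $r$. Distinguishing the signs of the numbers $a_r\cdot\eta$, we see that the graph of $\lambda$ is a finite union of polyhedral cones. So the convex set $K^*$ is covered by finitely many polyhedral cones, on each of which $\lambda$ is linear. Hence there is an $L$ with

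$$\|\lambda(p)-\lambda(p')\|_\infty\le L\,\|p-p'\|_\infty\qquad\text{for all }p,p'\in K^*.$$

Suppose the claim fails for this $L$. Then the polytope $\{\mu+\partial g:|g(e)|\le Lu_e\text{ for all }e\}$ can be strictly separated from the cone $K^V$. This gives vectors $p_v\in K^*$ with

$$\sum_vp_v\cdot\mu(v)+L\sum_{e=vw}u_e\,\|p_v-p_w\|_\infty<0. \tag{5}$$

Multiply (4) by $\lambda_r(p_v)$ and sum over $r$ and $v$. With $e=vw$ directed from $v$ to $w$, we get

$$0\le\sum_vp_v\cdot\mu(v)+\sum_{e=vw}\sum_rg_r(e)\big(\lambda_r(p_w)-\lambda_r(p_v)\big).$$

The right-hand side is at most the left-hand side of (5), a contradiction. □

### 3.2 Joining the groups

For $n\in\mathbb N^R$, say that $n$ is *good* if $\sum_\rho n_\rho\,\rho\in\mathbb NH$. Since $R$ lies in the cone, goodness depends on only a bounded amount of information about $n$.

**Lemma 3.2.** *There are positive integers $q$ and $\tau$ such that $q\rho\in\mathbb NH$ for all $\rho\in R$, and such that increasing an entry $n_\rho\ge\tau$ by $q$ never changes whether $n$ is good.*

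*Proof.* Each $\rho\in R$ is a nonnegative rational combination of $H$, which gives $q$. For each $s\in\{0,\dots,q-1\}^R$, the set $\{k\in\mathbb N^R: s+qk\text{ is good}\}$ is then closed upwards. By Dickson's lemma it has finitely many minimal elements. Let $\tau/q$ be an integer exceeding all entries of all these elements. If $k_\rho\ge\tau/q$, then increasing $k_\rho$ does not change which minimal elements $k$ dominates. □

Call $n$ and $n'$ *equivalent* if, for each $\rho$, the entries $n_\rho$ and $n'_\rho$ are equal, or are both at least $\tau$ and congruent modulo $q$. Equivalence preserves goodness and is compatible with addition. It has $\kappa=(\tau+q)^{|R|}$ classes.

Choose a representative in each group of Lemma 3.1, and let $V'$ be the set of representatives. For $X\subseteq V'$, let $\bar X$ be the union of the corresponding groups. We call $X$ *good* if $x(\bar X)\in\mathbb NH$, that is, if the vector counting its groups by profile is good. Otherwise $X$ is *bad*.

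An edge set on $V'$ is *feasible* if all its components are good. Disjoint unions of good sets are good, so supersets of feasible edge sets are feasible. The set $V'$ itself is good.

**Lemma 3.3.** *One can find in polynomial time a feasible forest of length $O(\mathrm{TEAM})$. If $\mathbb NH$ is closed, its length is $O(\mathrm{TEAM}^*)$.*

*Proof.* We use the primal-dual method of Goemans and Williamson [11]. Let $\delta(X)$ be the set of edges leaving $X$. Start with no edges and with $y=0$. Raise $y_X$ at unit rate for every bad component $X$, maintaining

$$\sum_{X:\,e\in\delta(X)}y_X\le c_e\qquad\text{for all }e. \tag{6}$$

When (6) becomes tight for an edge between two components, add that edge. When all components are good, scan the edges in reverse order and delete each one whose removal preserves feasibility. Let $E'$ be the resulting forest. Its length is $\sum_Xy_X|E'\cap\delta(X)|$.

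We first compare this with $\sum_Xy_X$. Fix a moment of the growth phase and let $A$ be the set of edges present. No edge $e\in E'\setminus A$ can be removed from $A\cup E'$ without losing feasibility, because all of $A\cup E'$ was still present when $e$ was scanned.

Contract the components of $A$, and consider a nontrivial tree formed by $E'\setminus A$. By the minimality just shown, it has $b\ge1$ bad nodes. We claim that it has fewer than $\kappa$ good leaves.

Otherwise let $X_1,\dots,X_\kappa$ be good leaves and let $X_0$ be the union of the other nodes. Among the $\kappa+1$ sets $X_0\cup\dots\cup X_i$, two have equivalent count vectors, say those with indices $i<i'$. The tree therefore remains good when $X_{i+1},\dots,X_{i'}$ are removed. It is still good when all of these except $X_{i'}$ are put back. So the edge to $X_{i'}$ can be removed, a contradiction.

All other good nodes have degree at least 2. The degrees of the bad nodes thus sum to at most $2b-2+\kappa\le(\kappa+2)b$. Summing over the trees and integrating over time gives

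$$c(E')\le(\kappa+2)\sum_Xy_X. \tag{7}$$

It remains to bound $\sum_Xy_X$. Say that $X$ *splits* a team if the team meets both $\bar X$ and its complement. Suppose that $z$ is feasible for (TP), and that the teams split by any bad set have total weight at least $\varepsilon$.

Let $D_j$ be the diameter of the group containing $j$. For a team $S$, take a member with least $D_j$ and join its representative to the representatives of the other members. This star has length at most $\sigma\operatorname{diam}(S)+2\sum_{j\in S}D_j$. It contains an edge of $\delta(X)$ whenever $X$ splits $S$. By (6),

$$\varepsilon\sum_Xy_X\;\le\;\sigma\sum_S\operatorname{diam}(S)\,z_S+2\sum_{j\in V}D_j. \tag{8}$$

The last sum is $O(\mathrm{TEAM}^*)$ by Lemma 3.1.

If $z$ is an optimal partition, we may take $\varepsilon=1$, because $\bar X$ is not a union of teams when $X$ is bad. With (7) and (8), this proves the first assertion.

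Now let $\mathbb NH$ be closed and let $z$ be optimal for (TP). For each of the finitely many sets $H'\subseteq H$, fix a description of $\operatorname{cone}(H')$ by integral inequalities. Let $\Lambda$ bound the absolute values of all their coefficients.

If $X$ is bad, then (2) shows that $x=x(\bar X)$ lies outside $\operatorname{cone}\{h\in H:h\le x\}$. So one of the fixed inequalities has $a\cdot x\le-1$, while $a\cdot x(S)\ge0$ for all teams $S\subseteq\bar X$. In the identity

$$a\cdot x=\sum_Sz_S\;a\cdot x(S\cap\bar X),$$

only split teams contribute negative terms, and each contributes at least $-\Lambda\sigma z_S$. We may therefore take $\varepsilon=1/(\Lambda\sigma)$. □

### 3.3 From the forest to teams

*Proof of Theorem 2.1.* Move every point to the representative of its group. Root each tree of the forest from Lemma 3.3 and process its nodes from the leaves upwards.

At a node, collect its own group and the groups sent by its children. As long as at least $\tau+q$ of them have the same profile, set $q$ of these aside as a *bundle*. Send the remaining groups to the parent. At the root, let the remaining groups form a last bundle.

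By Lemma 3.2, every bundle that was set aside has its profile in $\mathbb NH$. By the same lemma, the collection of all groups of the tree not yet set aside stays good throughout. Hence the last bundle also has its profile in $\mathbb NH$. Split every bundle into teams.

Each edge of the forest is crossed by at most $\sigma(\tau+q)|R|$ points. By (3), the total diameter of the teams is at most the total distance traveled. The result follows from Lemmas 3.1 and 3.3. □

## 4 On the fraction of the cost that can be recovered

We use the algorithm of Jain and Vazirani [13] for the unconstrained metric problem. In polynomial time it finds a solution and a feasible solution of the dual LP, which is a fair allocation $v'$, such that the solution costs at most $3\sum_jv'_j$. Side constraints can only increase $\mathrm{OPT}(S)$, so $v'$ remains fair under any rule.

**Theorem 4.1.** *Let all facilities have the same fixed rule $M$.*

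*i) If $M$ is not closed, there is an instance with two locations and $\mathrm{CAP}=0<\mathrm{OPT}<\infty$.*

*ii) If $M$ is closed and finitely generated, one can compute in polynomial time a solution and a fair allocation $v$ such that the solution costs $O(\sum_jv_j)$. In particular, $\mathrm{OPT}=O(\mathrm{CAP})$.*

*Proof.* For i), let $x\notin M$ satisfy $x=\sum_h\alpha_hh$ with $h\in M$, $h\le x$ and $\alpha_h\ge0$. We may take the coefficients rational, with common denominator $k$.

Take $k$ blocks of customers, each with profile $x$, and two locations at distance 1. Put one block and one free facility at the first location. Put the other blocks and $|N|$ free facilities at the second. Since $kx$ is a sum of vectors from $M$, everybody can be served at the second location. Since $x\notin M$, no solution has cost 0. On the other hand, each block has a balanced collection of subcoalitions with $\mathrm{OPT}(S)=0$. A fair allocation therefore charges each block at most 0.

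For ii), write $M=\mathbb NH$ and apply Theorem 2.1 to $V=N$. Open the set $W$ of facilities chosen by the algorithm of [13]. Send each team as a whole to the facility of $W$ nearest to any of its members. This is feasible because $M$ is closed under addition. A member $j$ of a team $S$ travels at most $c(j,W)+\operatorname{diam}(S)$. The total cost is thus at most $3\sum_jv'_j+O(\mathrm{TEAM}^*)$.

The program (TP) has polynomial size. Let $v''$ be an optimal dual solution, so that $\sum_jv''_j=\mathrm{TEAM}^*$ and $\sum_{j\in S}v''_j\le\operatorname{diam}(S)$ for every team $S$. In any solution for any coalition, the customers of each facility split into teams. Hence $v''$ is fair, by (3). Let $v$ be whichever of $v'$ and $v''$ has the larger sum. □

**Corollary 4.2.** *Fix a rational matrix $A$ and an integer $\ell\ge1$, and let all facilities have the rule $\{0\}\cup\{x\in\mathbb N^d:Ax\ge0,\ |x|\ge\ell\}$. Then a positive fraction of the cost, depending only on $A$ and $\ell$, can always be recovered.*

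*Proof.* A nonzero $x$ satisfying the premise of (2) has $Ax\ge0$ and dominates a nonzero vector of the rule. So the rule is closed.

By Gordan's lemma, every $x\in\mathbb N^d$ with $Ax\ge0$ is a sum of such vectors of norm at most some constant $s$. If $|x|\ge\ell$, these summands can be collected into parts of norm between $\ell$ and $2\ell+s$. So the rule is finitely generated. □

It matters here that (1) permits negative shares. Suppose every facility must serve equally many women and men. Put two women and a man at one free facility, and a woman and two men at another, at distance 1. Every customer belongs to a pair that is served for free, so the only nonnegative fair allocation is zero. The whole cost is recovered by charging $1$ to each woman and $-1$ to the man at the first location, and nothing at the second.

Finite generation cannot be omitted from Theorem 4.1. For an irrational $\theta>1$, the rule $x_1\ge\theta x_2$ is closed. Take consecutive convergents $p'/q'>\theta>p/q$ with $p'\le p$, $q'\le q$ and $p'q-pq'=1$. Put customers with profile $(p,q)$ at one free facility, and a customer $j$ of the first type at another, at distance 1. Then $\mathrm{OPT}=1$.

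By symmetry, some optimal allocation charges amounts $v_1$ and $v_2$ to the two types at the first location. It satisfies

$$p'v_1+q'v_2\le0,\qquad (p'-1)v_1+q'v_2+v_j\le1,\qquad v_j\le0 .$$

Adding these with weights $(q-1)/q'$, $1/q'$ and $1-1/q'$ gives $\mathrm{CAP}\le1/q'$, which is arbitrarily small. The same instance works for every rational $\theta$ between the two convergents. Hence the fraction in Corollary 4.2 must depend on $A$.

Capacities and incompatibilities typically fail (2) already because they are not closed under addition. This particular obstruction disappears if a facility may be built several times.

**Corollary 4.3.** *Let all facilities have the same fixed finite rule $M$, and let each be available in unlimited copies at cost $f_i$ per copy. A constant fraction of the cost can always be recovered if and only if $\mathbb NM$ is closed.*

*Proof.* If $\mathbb NM$ is not closed, apply the construction of Theorem 4.1 i) to $\mathbb NM$. With unlimited copies, a coalition at one location is served for free exactly when its profile lies in $\mathbb NM$.

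Otherwise let $H=M\setminus\{0\}$ and $U=\max_{h\in H}|h|$. The allocation $v'_j=\min_i(f_i/U+c_{ij})$ is fair, and so is the allocation $v''$ obtained from (TP). For each team $S$ given by Theorem 2.1, pick $j\in S$ and open a new copy of the facility attaining $v'_j$. Serving $S$ there costs at most $Uv'_j+U\operatorname{diam}(S)$. The total is $O(\sum_jv'_j+\sum_jv''_j)$. □

## 5 Approximating the optimal cost

The first half of Theorem 2.1 does not require closedness. To use it for more general rules, we turn the facilities themselves into members of teams. By *attaching* a new point to $i$ at length $t$ we mean extending the metric by a pendant edge of length $t$ at $i$.

### 5.1 Facilities of bounded capacity

**Theorem 5.1.** *Fix $d$ and $U$, and let each facility $i$ have its own rule $M_i\subseteq\{x\in\mathbb N^d:|x|\le U\}$. A solution of cost $O(\mathrm{OPT})$ can be found in polynomial time, with a constant depending only on $d$ and $U$.*

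*Proof.* There are finitely many possible rules, and we introduce a new type for each. Attach to every facility $i$, at length $f_i$, a point of the type corresponding to $M_i$. A team consists of one such point and a possibly empty set of customers admissible for its rule.

Partitions into teams correspond to solutions. A closed facility gives a team of diameter 0. If $i$ serves $S\ne\emptyset$, its team has diameter between $f_i+\max_{j\in S}c_{ij}$ and $f_i+\sum_{j\in S}c_{ij}$. The two objectives thus agree within a factor $U$, and Theorem 2.1 applies. □

### 5.2 Arbitrary linear constraints

Call a rule *linear* if it has the form

$$M=\{0\}\cup(B+\mathbb NH)\qquad\text{with finite sets } B\subseteq\mathbb N^d,\ H\subseteq\mathbb N^d\setminus\{0\}.$$

The nonnegative integral points of any rational polyhedron form a set $B+\mathbb NH$; see [16, Section I.4.6]. A congruence can be expressed with one more nonnegative integer variable, and projection preserves this form. So every system of rational linear inequalities and congruences, imposed on the open facilities, defines a linear rule.

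**Theorem 5.2.** *Let all facilities have the same fixed linear rule. There is a randomized polynomial-time algorithm that always returns a feasible solution and has expected cost $O(\mathrm{OPT})$.*

An open facility now needs one *base*, a set of customers with profile in $B$. After that it can take any number of teams with profiles in $H$. Bases may be scarce, and the harm done by closing one facility depends on which others are open. The next lemma replaces this interaction by a separate penalty for each facility.

The lemma is related to the online medians of Mettu and Plaxton [15]. Its proof uses a random hierarchy in the spirit of [7], with centers chosen by the pivoting procedure of Ailon, Charikar and Newman [2].

**Lemma 5.3.** *Let $W$ be a finite metric space with positive distances and weights $w_v\ge1$, and put $\Psi(Y)=\sum_{v\in W}w_v\,c(v,Y)$. One can sample in polynomial time a point $v_0\in W$ and penalties $\beta\in\mathbb R_{\ge0}^W$ such that, for every nonempty $Y\subseteq W$:*

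*i) $\Psi(Y)\le272\,\beta(W\setminus Y)$ for every outcome;*

*ii) there is an injection $y\mapsto y'$ of $Y$ into $W$, depending on the outcome, whose image $Y'$ contains $v_0$ and satisfies*

$$\mathrm E\Big[\sum_{y\in Y}c_{yy'}+\beta(W\setminus Y')\Big]\le309\,\Psi(Y).$$

*Proof.* We may assume $|W|\ge2$. Let $r_0$ be $1/18$ of the least distance. Put $r_k=16^kr_0$, up to the first level $k$ at which $r_k\ge\operatorname{diam}(W)$.

At each level $k$, start with all of $W$ and repeat the following step. Choose a remaining point as a *pivot*, with probability proportional to its weight. Let it *capture* all remaining points within distance $8r_k$, including itself, and remove them.

Pivots of level $k$ are more than $8r_k$ apart. At level 0 every point is a pivot, and at the last level there is only one. If $c_{uv}\le8r_k$, then in any step where $u$ and $v$ both remain, their chances of being chosen are in the ratio $w_u:w_v$. Therefore

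$$w_u\Pr[v\text{ captures }u]=w_v\Pr[u\text{ captures }v]\qquad\text{for all }u,v .$$

Summing over $u$ shows that, at each level, the expected weight captured by $v$ is $w_v$.

Form a tree whose nodes are the pivots of all levels. The parent of a node is a nearest pivot of the next level. A point of $W$, viewed as a node of level 0, lies within $8(r_1+\dots+r_k)\le9r_k$ of its ancestor at level $k$.

Conversely, every point $y$ within distance $r_k$ of a pivot $v$ of level $k$ lies below $v$. This is clear for $k=0$. For $k\ge1$, the ancestor of $y$ at level $k-1$ is within $2r_k$ of $v$, and hence more than $6r_k$ from all other pivots of level $k$. In particular, the leaves of the tree are exactly the nodes of level 0.

Give each node of level $k$ a *price* equal to $r_k$ times the weight it captured. This price is at least $r_k$. Call a node *empty* if no leaf below it belongs to $Y$, and let $\Pi(Y)$ be the total price of the empty nodes. An empty pivot $v$ of level $k$ has $c(v,Y)>r_k$, so

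$$\mathrm E\,\Pi(Y)\le\sum_vw_v\sum_{k:\,r_k<c(v,Y)}r_k\le\tfrac{16}{15}\,\Psi(Y). \tag{9}$$

For $u\notin Y$, take the largest $k$ with $17r_k<c(u,Y)$. Then $c(u,Y)\le272\,r_k$. The pivot that captured $u$ at level $k$ is empty, since all leaves below it are within $17r_k$ of $u$. Its price includes the term $w_ur_k$. Hence

$$\Psi(Y)\le272\,\Pi(Y). \tag{10}$$

Let each inner node *prefer* one child from which a most expensive downward path starts. The preferred edges divide the tree into paths, each ending in a leaf. Let $\beta_v$ be the price of the path ending in $v$, and let $v_0$ be the end of the path from the root. The path of a leaf in $Y$ contains no empty node. Thus $\Pi(Y)\le\beta(W\setminus Y)$, and (10) gives i).

For ii), divide the nonempty nodes into paths as follows. From each inner nonempty node, continue to its preferred child if that child is nonempty, and to any nonempty child otherwise. This gives one path $P_y$ for each $y\in Y$.

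The top node of $P_y$ is the root or a child that is not preferred. It is therefore also the top of a preferred path, and we let $y'$ be the leaf of that path. The map $y\mapsto y'$ is injective and its image contains $v_0$. Moreover $\beta_{y'}$ is at least the price of $P_y$. So $\beta(Y')$ is at least the total price of the nonempty nodes, which means that $\beta(W\setminus Y')\le\Pi(Y)$.

If $y\ne y'$, the two paths part at a node of $P_y$, say of level $k$, whose preferred child is empty. Then $c_{yy'}\le18r_k=288\,r_{k-1}$, which is at most 288 times the price of that child. Different points $y$ give different children. Hence $\sum_yc_{yy'}\le288\,\Pi(Y)$, and ii) follows from (9). □

*Proof of Theorem 5.2.* Run the algorithm of [13], ignoring the rule. Connect each customer to a nearest open facility, breaking ties by a fixed order. Let $W$ be the set of facilities that receive a customer, and let $w_v$ be the number received by $v$. Distinct points of $W$ are at positive distance, and

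$$f(W)+\sum_jc(j,W)\le3\,\mathrm{OPT}. \tag{11}$$

For every nonempty $Y\subseteq F$, the numbers $\Psi(Y)=\sum_vw_vc(v,Y)$ and $\sum_jc(j,Y)$ differ by at most $\sum_jc(j,W)$.

Sample $v_0$ and $\beta$ by Lemma 5.3. We build an instance of the team problem from the customers and points of three new types:

- a *slot* located at each $v\in W$;
- a *release* attached to each $v\in W\setminus\{v_0\}$ at length $\beta_v$;
- an *option* attached to each $i\in F\setminus W$ at length $f_i$.

The teams are of four kinds:

- a set of customers with profile in $H$;
- a base together with one slot or one option;
- a slot together with a release;
- a single release or a single option.

We first show that this instance is always feasible and that $\mathrm E[\mathrm{TEAM}]=O(\mathrm{OPT})$. Let $X^*$ be the set of facilities that serve customers in an optimal solution. Place a marker at each $i\in X^*$. Split the customers of $i$ into a base, which the marker joins, and sets with profiles in $H$. By (3), all these sets together have total diameter at most $\mathrm{OPT}$.

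We now move the markers. Moving a marker by a distance $t$ increases the total diameter by at most $t$.

Assign each $v\in W$ to a nearest facility of $X^*$, namely to itself if $v\in X^*$. Move the marker of each facility that is assigned any points to the nearest of them. These markers now occupy distinct points, which form a nonempty set $Y\subseteq W$. All other markers lie outside $W$. The total movement is at most $\Psi(X^*)\le4\,\mathrm{OPT}$, and $\Psi(Y)\le2\Psi(X^*)\le8\,\mathrm{OPT}$.

Next, move the marker at each $y\in Y$ to the point $y'$ of Lemma 5.3 ii), and identify it with the slot there. Move each remaining marker to the option of its facility, at total cost at most $f(X^*)$. Pair each slot of $W\setminus Y'$ with its own release, which exists because $v_0\in Y'$. Leave all other new points single. This is a partition into teams, and by Lemma 5.3 ii) its expected total diameter is $O(\mathrm{OPT})$.

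The algorithm applies Theorem 2.1 and obtains a partition of total diameter $Z$, where $\mathrm E[Z]=O(\mathrm{OPT})$. It remains to convert this partition into a solution. The only difficulty is that a slot may have been paired with the release of another point.

Let $A\subseteq W$ be the set of points whose slots were joined to bases, and let $D\subseteq W$ be the set of points whose releases were paired with slots. The pairs define a bijection $\pi:W\setminus A\to D$ with

$$\sum_{v\in W\setminus A}c_{v\pi(v)}+\beta(D)\le Z. \tag{12}$$

For each $v\in W\setminus(A\cup D)$, follow the sequence $v,\pi(v),\pi(\pi(v)),\dots$ until it reaches $A$. Since $\pi$ is injective and $v\notin D$, these sequences are disjoint paths ending in $A\cap D$. Since $|D|=|W\setminus A|$, every point of $A\cap D$ is the end of one of them. Hand the base at the end of each path to the facility at its start. Every facility in $W\setminus D$ now holds exactly one base, and no facility in $D$ holds any.

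Let $X_1$ be the set of facilities whose options were joined to nonempty bases. Open $X=(W\setminus D)\cup X_1$, which contains $v_0$. Connect each base to the facility holding it. Connect each team with profile in $H$ to the facility of $X$ nearest to any of its members. Every open facility then serves a profile in $B+\mathbb NH$, so the solution is feasible.

The opening cost is at most $f(W)+Z$. By (12), connecting the bases costs $O(Z)$. Connecting the other teams costs at most $\sum_jc(j,X)+O(Z)$. Finally, Lemma 5.3 i) and (12) give

$$\sum_jc(j,X)\le\sum_jc(j,W)+\Psi(W\setminus D)\le\sum_jc(j,W)+272\,Z .$$

By (11), the total cost is at most $3\,\mathrm{OPT}+O(Z)$. □

## 6 On the dependence on the rule

The approximation factors of Section 5 cannot be bounded by an absolute constant, even if the running time may depend on the rule in any way.

**Theorem 6.1.** *There is a constant $\gamma>0$ with the following property. For every sufficiently large $d$ there is a rule $M\subseteq\{x\in\{0,1\}^d:|x|\le3\}$ for which the optimal cost is NP-hard to approximate within a factor $\gamma\log d$.*

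*Proof.* By a theorem of Petrank [18], there are constants $\Delta$ and $\varepsilon>0$ for which the following task is NP-hard. Given an instance of three-dimensional matching with $n$ elements, each in at most $\Delta$ triples, decide whether it has a perfect matching or every matching misses at least $\varepsilon n$ elements.

Fix an integer $L\ge2$, and join two elements by an edge if they share a triple. Greedily color the elements with $(2\Delta)^{L+1}$ colors so that distinct elements at distance at most $L$ get different colors. The type of an element consists of its color and the list of the color sets of its triples. The number of possible types is at most $2^{CL}$ for an absolute constant $C$.

A nonempty set is admissible if it consists of three elements with distinct colors, and this set of three colors appears in the list of each of them. This rule depends only on $L$. Place a customer and a free facility at every element, and use the graph distance truncated at $L$.

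Every triple is admissible. Conversely, let $S$ be admissible with diameter less than $L$, and let $j\in S$. Then $j$ lies in a triple with the same colors as $S$. Elements of equal color in these two sets are within distance $L$, so they coincide. Thus $S$ is a triple.

A perfect matching gives a solution of cost at most $2n/3$. If every matching misses $\varepsilon n$ elements, then every solution uses at least $\varepsilon n/3$ sets that are not triples, and by (3) it costs at least $\varepsilon nL/3$. Infeasible instances have no perfect matching, and for fixed $L$ they can be recognized in polynomial time by dynamic programming over profiles. It is therefore NP-hard to approximate within any factor below $\varepsilon L/2$. Take $L=\lfloor(\log_2d)/C\rfloor$ and leave the surplus types unused. □
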